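# A Short Proof of the Kovaleva–Spieksma Bound for Interval Stabbing

Claude

*Autonomous unpublished manuscript*

## Abstract

The interval stabbing problem asks for the fewest rows and columns of a grid that together meet a given family of horizontal intervals. Kovaleva and Spieksma proved that, for unit weights and demands and at most $k$ intervals per row, their LP-rounding algorithm *STAB* has approximation ratio at most $1/(1-(1-1/k)^k)$. We prove this theorem, for the same algorithm and every $k$, by adding up $k$ instances of one counting inequality. The only tool is the greedy method for stabbing intervals on a line. The same summation shows that a different rounding algorithm achieves this ratio for arbitrary positive integral weights and demands, again with at most $k$ intervals per row.

# 1 Introduction.

An instance of the *interval stabbing problem* (ISP) consists of a grid and a family of intervals. Each interval lies in one row and occupies a nonempty set of consecutive columns. That row and those columns are said to *stab* it. The task is to stab all intervals with as few rows and columns as possible. We write $\mathrm{ISP}_k$ when no row holds more than $k$ intervals. In the weighted problem $\mathrm{WISP}_k$, rows and columns have weights and may be chosen repeatedly, and each interval must be stabbed at least as often as its demand.

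**Motivation.** Kovaleva and Spieksma [6, Theorem 4.1] showed that their algorithm *STAB* approximates $\mathrm{ISP}_k$ within $1/(1-(1-1/k)^k)$. This factor is $4/3$ for $k=2$ and increases to $e/(e-1)$. The algorithm takes a few lines to state, but its analysis takes some ten pages. That analysis first modifies the instance so that all LP constraints are tight. It then builds a rescaled fractional solution for each residual problem and bounds its value by an auxiliary maximization problem. Finally, it solves an extremal problem over a class of concave functions. None of these steps is needed below.

**Literature.** Approximation algorithms for stabbing objects with lines go back to Hassin and Megiddo [4]. Gaur et al. [3] obtained the factor 2 for rectangles by LP rounding. The integrality gap of $\mathrm{ISP}_k$ matches the ratio of *STAB* for $k=2$ and for unbounded $k$ [6]. For unbounded $k$, *STAB* keeps the ratio $e/(e-1)$ in the presence of weights (Kovaleva [5]). A recent preprint of Elbassioni et al. [1] derives a matching hardness result from the Unique Games theorem.

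The closest earlier simplification is that of Elbassioni and Ray [2, Section 1.2]. They select the rows whose LP value reaches a uniformly random threshold $\tau\in[0,1-1/e]$, divide the column values by $1-\tau$, and integrate over $\tau$. This is a short proof of the bound $e/(e-1)$, also with weights. It makes no use of $k$, and so does not give the sharper bound for any finite $k$. For that bound, the only earlier proof we know that covers every $k$ is the one of Kovaleva and Spieksma.

We take from [2] the idea of averaging over thresholds. The numbers $1-(1-1/k)^p$, which serve as our thresholds, occur in another role in [6, Lemma 6.2], and they are familiar from the analysis of the greedy algorithm by Nemhauser et al. [8]. Our addition is to work with two consecutive thresholds at once. The upper one decides which rows are selected, and the lower one is used to count disjoint intervals in the remaining rows.

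**Our results.** The first item below is the purpose of this note, and it does not depend on the other two.

- We give a short proof that *STAB* is within a factor $1/(1-(1-1/k)^k)$ of the LP optimum on $\mathrm{ISP}_k$ (Section 3.1).
- For every $k\ge2$ we give an instance and an optimal LP solution on which *STAB* attains exactly this ratio to the LP optimum (Section 3.2).
- We obtain the same guarantee for $\mathrm{WISP}_k$ with a different algorithm, called *SHIFT* (Section 4). We are not aware of an earlier proof of this bound for general $k$ with weights.

# 2 Preliminaries.

We write $[p:q]=\{p,\dots,q\}$ and $x^+=\max\{x,0\}$. The grid has columns $[1:t]$ and rows $[1:m]$. Interval $i\in[1:n]$ lies in row $\rho_i$ and occupies the set of columns $I_i$. Two intervals are *disjoint* if they share no column, whatever their rows. For a set $I$ of columns, put $y(I)=\sum_{c\in I}y_c$. The LP-relaxation of $\mathrm{WISP}_k$ is

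$$\text{Minimize}\quad \sum_{c=1}^t w_cy_c+\sum_{r=1}^m v_rz_r \tag{1}$$

$$\text{subject to}\quad y(I_i)+z_{\rho_i}\ge d_i\qquad \forall i\in[1:n], \tag{2}$$

$$y_c,\,z_r\ge0\qquad\forall c,r. \tag{3}$$

The weights $w_c,v_r$ and the demands $d_i$ are positive integers, and in $\mathrm{ISP}_k$ they all equal 1. The feasible solutions of the stabbing problem are the integral solutions of (2)–(3). Hence the optimal value $LP$ of (1)–(3) is a lower bound on its optimum.

We need one classical fact, usually attributed to Gallai.

**Lemma 2.1.** *Every finite family of intervals has a subfamily $A$ of pairwise disjoint intervals such that $|A|$ columns suffice to stab the whole family.*

**Proof.** While intervals remain, take one whose last column $c$ is leftmost. Put it into $A$, choose column $c$, and discard all intervals containing $c$. Every surviving interval lies entirely to the right of $c$, so the members of $A$ are pairwise disjoint. $\square$

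Disjoint intervals need distinct columns, so this procedure finds a smallest stabbing set of columns.

# 3 Algorithm *STAB*.

In this section all weights and demands equal 1. Figure 1 recalls the algorithm of [6]. It runs in polynomial time, since Step 3 can use the procedure of Lemma 2.1.

> 1. Compute an optimal solution $(y,z)$ of (1)–(3).
> 2. Number the rows so that $z_1\ge z_2\ge\dots\ge z_m$, breaking ties arbitrarily.
> 3. For each $j\in[0:m]$, form a candidate from the rows $1,\dots,j$ and a smallest set of columns stabbing the intervals in the other rows.
> 4. Output a candidate of least size.

Figure 1: Algorithm *STAB*.

## 3.1 An approximation result.

**Theorem 3.1** (Kovaleva and Spieksma). *Let $k\ge1$ be an integer. On every instance of $\mathrm{ISP}_k$, the size $V$ of the output of STAB satisfies*

$$\bigl(1-(1-1/k)^k\bigr)\,V\le LP. \tag{4}$$

*Thus STAB is a $\frac{1}{1-(1-1/k)^k}$-approximation algorithm for $\mathrm{ISP}_k$.*

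**Proof.** Put $Y=\sum_c y_c$. Fix $a\in[0,1]$ and let $b=a+(1-a)/k$. The rows with $z_r>b$ are the rows $1,\dots,j$ for some $j\in[0:m]$. Apply Lemma 2.1 to the intervals in the other rows. This gives a family $A$ of pairwise disjoint intervals in those rows with

$$V\le j+|A|.$$

By (2), each $i\in A$ satisfies $1-a\le y(I_i)+(z_{\rho_i}-a)^+$. Sum this over $i\in A$. Each column occurs at most once and each row at most $k$ times, so

$$(1-a)\,|A|\le Y+k\sum_{r>j}(z_r-a)^+.$$

Since $1-a=k(b-a)$, the last two displays give

$$(b-a)V\le\frac Yk+\sum_{r\le j}(b-a)+\sum_{r>j}(z_r-a)^+ .$$

We have $z_r>b$ for $r\le j$ and $z_r\le b$ for $r>j$. In both sums, therefore, the term of row $r$ is the length of $[0,z_r]\cap[a,b]$:

$$(b-a)V\le\frac Yk+\sum_{r=1}^m \operatorname{length}\bigl([0,z_r]\cap[a,b]\bigr). \tag{5}$$

Now define $a_0=0$ and $a_{p+1}=a_p+(1-a_p)/k$, so that $a_p=1-(1-1/k)^p$. Add (5) over the $k$ consecutive segments $[a,b]=[a_0,a_1],\dots,[a_{k-1},a_k]$. The result is

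$$a_kV\le Y+\sum_{r=1}^m\operatorname{length}\bigl([0,z_r]\cap[0,a_k]\bigr)\le Y+\sum_{r=1}^m z_r=LP.\qquad\square$$

*Remark* 3.1. An instance of ISP with $n\ge1$ intervals is an instance of $\mathrm{ISP}_n$, and $(1-1/n)^n\le1/e$. So the theorem includes the ratio $e/(e-1)$ for unbounded $k$.

## 3.2 Tightness.

The thresholds $a_p$ also describe a worst case for (4).

**Theorem 3.2.** *For each $k\ge2$ there are an instance of $\mathrm{ISP}_k$ and an optimal solution of (1)–(3) such that, when STAB uses this solution in Step 1, equality holds in (4).*

**Proof.** Take $t=(k(k-1))^{k-1}$ columns. For each $p\in[0:k-1]$, partition the columns into intervals of $\ell_p=(k-1)^pk^{k-1-p}$ columns, and call these the intervals of *level* $p$. Each interval of level 0 gets its own row. The intervals of a level $p\ge1$ are grouped from left to right into rows of $k$. Since $k\ell_p=(k-1)\ell_{p-1}$, the intervals of such a row have the same union as $k-1$ intervals of level $p-1$. Let $N$ be the number of intervals of level $k-1$. Then

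$$n=N\sum_{q=0}^{k-1}(1-1/k)^q=k\,a_kN.$$

In the sum of all constraints (2), each $y_c$ occurs $k$ times and each $z_r$ at most $k$ times. Hence $LP\ge n/k$. Set $y_c=1/\ell_0$ for all $c$, and $z_r=a_p$ for the rows of level $p$. All constraints (2) are then tight, and each row with $z_r>0$ holds exactly $k$ intervals. This solution therefore has value $n/k$, so it is optimal and $LP=a_kN$.

With this solution, *STAB* orders the rows from level $k-1$ down to level 0. As the rows are selected one by one, we maintain a family of disjoint intervals in unselected rows. Start with the $N$ intervals of level $k-1$. When a row of level $p\ge1$ is selected, replace its $k$ intervals by the $k-1$ intervals of level $p-1$ with the same union. Once all rows of level $p$ are selected, the family is thus exactly level $p-1$. When a row of level 0 is selected, delete its interval.

After $j$ selections the family has $N-j$ members, and they need distinct columns. Every candidate therefore has size at least $N$. So $a_kV\ge LP$, and Theorem 3.1 gives equality. $\square$

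Theorem 3.2 compares *STAB* with the LP optimum only. It makes no claim about the integral optimum of these instances.

# 4 Algorithm *SHIFT*.

We now allow weights and demands, and keep the thresholds $a_p$. The algorithm in Figure 2 rounds the columns first and lets the rows supply what is missing. The columns are rounded by systematic sampling (Madow [7]), a device also applied to stabbing in [1, 2].

> 1. Compute an optimal solution $(y,z)$ of (1)–(3).
> 2. For each $p\in[0:k-1]$ and $\theta\in[0,1)$, form a candidate $(\bar y,\bar z)$ as follows. Put $s_c=(y_1+\dots+y_c)/(1-a_p)$ for $c\in[0:t]$, and $\bar y_c=\lfloor\theta+s_c\rfloor-\lfloor\theta+s_{c-1}\rfloor$ for $c\in[1:t]$. Let each $\bar z_r$ be the least nonnegative integer for which $(\bar y,\bar z)$ satisfies (2) in row $r$.
> 3. Output a candidate of least weight.

Figure 2: Algorithm *SHIFT*.

For fixed $p$, every candidate arises from one of the at most $t+1$ values of $\theta$ that make some $\theta+s_c$ an integer. So the running time is polynomial in $k$ and the input size.

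**Theorem 4.1.** *Let $k\ge1$ be an integer. On every instance of $\mathrm{WISP}_k$, the weight $W$ of the output of SHIFT satisfies $(1-(1-1/k)^k)\,W\le LP$.*

**Proof.** Fix $p$, and write $a=a_p$, $b=a_{p+1}$ and $h=1-a=k(b-a)\in(0,1]$. Choose $\theta$ uniformly at random. For a set $I$ of consecutive columns, the sum $\bar y(I)$ telescopes and equals $y(I)/h$ rounded up or down. Its mean is $y(I)/h$, because $\mathbb E\lfloor\theta+s\rfloor=s$ for every real $s$.

Let $f_r=z_r-\lfloor z_r\rfloor$. Consider an interval $i$ in row $r$ and put $D=d_i-\lfloor z_r\rfloor$. Call $i$ *short* if $\bar y(I_i)<D$. This is possible only if $D\ge1$, so assume that. By (2),

$$y(I_i)/h\ge y(I_i)\ge D-f_r>D-1.$$

Hence $\bar y(I_i)\ge D-1$ always, and

$$\Pr[i\text{ is short}]=\Bigl(D-\frac{y(I_i)}h\Bigr)^+\le\frac{(f_r-aD)^+}{h}\le\frac{(f_r-a)^+}{k(b-a)}.$$

It follows that $\bar z_r\le\lfloor z_r\rfloor+1$, with equality only if one of the at most $k$ intervals in row $r$ is short. By the union bound,

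$$\mathbb E\,\bar z_r\le\lfloor z_r\rfloor+\min\Bigl\{1,\frac{(f_r-a)^+}{b-a}\Bigr\}=\lfloor z_r\rfloor+\frac{\operatorname{length}([0,f_r]\cap[a,b])}{b-a}.$$

Also $\mathbb E\,\bar y_c=y_c/h$, and $W$ is at most the expected weight of $(\bar y,\bar z)$. Therefore

$$(b-a)W\le\frac1k\sum_c w_cy_c+\sum_r v_r\Bigl((b-a)\lfloor z_r\rfloor+\operatorname{length}\bigl([0,f_r]\cap[a,b]\bigr)\Bigr).$$

Adding these inequalities over $p\in[0:k-1]$ gives

$$a_kW\le\sum_c w_cy_c+\sum_r v_r\bigl(a_k\lfloor z_r\rfloor+f_r\bigr)\le LP.\qquad\square$$

# 5 Conclusion

The guarantee of *STAB* for $\mathrm{ISP}_k$ follows from the single inequality (5). Each use of it spends a $k$-th of the fractional column cost and moves the threshold a $k$-th of the remaining way to 1. After $k$ uses the column cost is spent and the threshold stands at $1-(1-1/k)^k$, which explains the constant. The same accounting applies to *SHIFT* on $\mathrm{WISP}_k$. We have not determined whether the integrality gap equals $1/(1-(1-1/k)^k)$ for finite $k\ge3$.
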